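\documentclass{article}
\usepackage{amssymb,amsmath}

\title{Posterior quantiles, estimating equations and the order of an exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f(x,\theta)$ be a smooth positive one-parameter family of densities on an interval, analytic in $x$ and such that $\partial_x\partial_\theta\log f>0$. Let $r\le\infty$ be its order as a possibly curved exponential family. Fix a level $\alpha\in(0,1)$, a sample size $n\ge 4k+3$ and a smooth positive prior density with proper posteriors. We show that the posterior $\alpha$-quantile is a smooth function of a nonsingular root of $k$ smooth estimating equations $\sum_i\psi(x_i,\xi)=0$ if and only if $r\le k$, with exactly one exception. In the exception $k=1$, $\alpha=1/2$, and the posterior is that of Fisher's problem of the Nile. Thus in all other cases a single quantile needs as many equations as the whole posterior. For quantiles which are functions of a sum $\sum_iT(x_i)$, with $T$ real and continuous, no smoothness is needed. If $f$ is positive and continuous with strictly monotone likelihood ratio and the prior has no atoms, this property forces an exponential family of order one on the support of the prior when $n\ge5$, and it does not when $n\le4$.

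\textsc{Keywords:} Characterization of exponential families, quantiles of a distribution, $M$-estimators, Koopman--Pitman--Darmois theorem, Ax's theorem.

\vspace{2mm}\noindent
\textsc{MSC2020 classification:} 62E10, 62B05, 62F15.
\end{abstract}

\section{Introduction}

Let $X$ and $\Theta$ be open intervals, let $f(\cdot,\theta)$, $\theta\in\Theta$, be positive probability densities on $X$, and let $\pi$ be a nonzero prior measure, possibly infinite. Fix $\alpha\in(0,1)$ and a sample size $n$. We assume throughout that the measure $\prod_if(x_i,\theta)\,\pi(d\theta)$ is finite for every $x\in X^n$. Its normalization is the posterior, and $q(x)$ denotes an $\alpha$-quantile of it. ``Smooth'' will mean $C^\infty$.

Suppose for example that
\begin{equation}\label{EF}
f(x,\theta)=h(x)c(\theta)e^{\langle T(x),\eta(\theta)\rangle},\qquad T(x),\eta(\theta)\in\mathbb R^r .
\end{equation}
The least possible $r$ is the \emph{order} of the model, and $r=\infty$ if there is no such representation. With $\nu=c^n\pi$, the posterior is the member $s=\sum_iT(x_i)$ of the family
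\begin{equation}\label{NEF}
P_s(d\theta)\propto e^{\langle s,\eta(\theta)\rangle}\nu(d\theta),
\end{equation}
whose image under $\eta$ is a natural exponential family. Hence $q(x)=Q(s)$, where $Q(s)$ is the $\alpha$-quantile of $P_s$. For $\eta(\theta)=\theta$, Letac \textit{et al.} (2018) and Piccioni \textit{et al.} (2020) proved that this one function identifies the normal family when $Q(s)=s+b$, and the gamma family when $Q(s)=-a/s$. See also Barnes \textit{et al.} (2023) for the Bayesian reading of the normal case.

In these results the exponential form is a hypothesis. The theorem of Darmois (1935), Koopman (1936) and Pitman (1936) obtains \eqref{EF} as a conclusion, but it assumes that the \emph{whole} posterior depends on a regular statistic of fixed dimension. Can the form \eqref{EF}, and the number $r$, be recovered from one quantile, for one prior and one sample size?

Since $q$ is itself a one-dimensional statistic, the question has to concern the way in which $q$ is computed from the data. We say that $q$ is \emph{determined by $k$ estimating equations} if there are an open set $\Xi\subset\mathbb R^k$, smooth maps $\psi:X\times\Xi\to\mathbb R^k$ and $G:\Xi\to\mathbb R$, and a continuous map $\xi:X^n\to\Xi$, such that for all $x$
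\begin{equation}\label{EE}
\sum_{i=1}^n\psi(x_i,\xi(x))=0,\qquad \det\sum_{i=1}^n\partial_\xi\psi(x_i,\xi(x))\ne0,\qquad q(x)=G(\xi(x)).
\end{equation}
The maps may depend on $f,\pi,\alpha$ and $n$ in any way. This covers smooth functions of $k$ sums of smooth statistics. With $k=1$ it covers the regular $M$-estimators, such as maximum likelihood. It also covers the corrections of maximum likelihood by a smooth formula in the derivatives of order at most $k$ of the log-likelihood at its maximum.

One expects $r$ equations to suffice, with $\psi(x,\xi)=T(x)-\xi$. But $\psi(\cdot,\xi)$ may change with $\xi$, so that fewer could be enough, and this does happen. Suppose that for an increasing diffeomorphism $u:\Theta\to\mathbb R$ and positive functions $A,B$,
\begin{equation}\label{Nile}
f(x,\theta)=h(x)c(\theta)\exp\{-A(x)e^{u(\theta)}-B(x)e^{-u(\theta)}\},\qquad
\pi(d\theta)\propto\frac{u'(\theta)}{c(\theta)^n}\,d\theta .
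\end{equation}
The posterior of $u$ has the same form as in the problem of the Nile of Fisher (1956), and it is symmetric about its mode. Although the order is in general two, the median is therefore the root of the single equation
\begin{equation}\label{Nileeq}
\sum_{i=1}^n\big\{A(x_i)e^{u(\xi)}-B(x_i)e^{-u(\xi)}\big\}=0 .
\end{equation}
Our main result says that there is no other saving, for any $k$.

\vspace{4mm}\noindent\textbf{Theorem 1}. Suppose that $f$ is smooth, real analytic in $x$ for each $\theta$, and that $\partial_x\partial_\theta\log f>0$. Suppose that $\pi$ has a smooth positive density. Let $k\ge1$ and $n\ge4k+3$. Then $q$ is determined by $k$ estimating equations if and only if one of the following holds:
\begin{itemize}
\item[1)] the order of the model is at most $k$;
\item[2)] $k=1$, $\alpha=1/2$, and $f$ and $\pi$ have the form \eqref{Nile}.
\end{itemize}
For the ``only if'' part it is enough that \eqref{EE} holds near one sample containing $2k+1$ disjoint pairs of equal observations.

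\medskip
In particular a model of infinite order which satisfies these hypotheses, such as the logistic location family, requires more than $(n-3)/4$ equations, whatever the level and the smooth positive prior. For location families and $k=1$ the theorem gives an explicit list.

\vspace{4mm}\noindent\textbf{Corollary 1}. Let $X=\Theta=\mathbb R$ and $f(x,\theta)=f_0(x-\theta)$, where $f_0$ is positive and real analytic and $(\log f_0)''<0$. Let $\pi$ have a smooth positive density and let $n\ge7$. Then $q$ is determined by one estimating equation exactly in the following cases:
\begin{itemize}
\item[1)] $f_0$ is normal, or is the density of an affine function of the logarithm of a gamma variable;
\item[2)] $\alpha=1/2$ and, for some $a,b,\gamma>0$, $a_0,b_0\ge0$ and $\lambda\in\mathbb R$,
$$
f_0(x)\propto\exp(\lambda x-ae^{\gamma x}-be^{-\gamma x}),\qquad
\pi(d\theta)\propto\exp(n\lambda\theta-a_0e^{\gamma\theta}-b_0e^{-\gamma\theta})\,d\theta .
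$$
\end{itemize}

By exponentiation, the corresponding scale families are the lognormal, the powers of gamma variables and the powers of generalized inverse Gaussian variables.

The families in 1) are those which Dynkin (1951) and Ferguson (1962) obtained from sufficiency. The closest predecessors of Theorem 1 are of two kinds. Zinger \textit{et al.} (1969) and Kagan and Zinger (1971) characterized the normal law, under conditions on the density, by the optimality of the sample mean for absolute error loss. This is the case of a location family, the flat prior and $q=\bar x$. Rukhin (1978) described the models and priors whose posteriors are all symmetric and unimodal. They have two-dimensional sufficient statistics, and \eqref{Nile} is of this kind. In Theorem 1 no group acts, the equations are unknown, and the symmetry of the posterior is part of the conclusion. For functionals of a distribution rather than of a sample, counting equations is the subject of elicitation complexity, see Frongillo and Kash (2021). We borrow from that theory the idea of looking for affine subspaces in level sets.

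This idea reduces Theorem 1 to a statement on the quantiles of the family \eqref{NEF}. Write $D$ for the interior of the set of those $s$ for which the measure in \eqref{NEF} is finite. When $\eta$ is smooth and $\nu$ has a smooth positive density, also denoted by $\nu$, the function $Q$ is smooth on $D$ by the implicit function theorem.

\vspace{4mm}\noindent\textbf{Proposition 1}. Let $r\ge2$, let $\nu$ be a smooth positive density, and let $\eta:\Theta\to\mathbb R^r$ be smooth, with $1,\eta_1,\dots,\eta_r$ linearly independent. Assume that the vectors $e$ such that $\langle e,\eta'\rangle>0$ on $\Theta$ span $\mathbb R^r$. Suppose that on a nonempty open subset of $D$ there is a smooth nowhere vanishing vector field $M$ such that
\begin{equation}\label{ruled}
Q(s-\rho M(s))=Q(s)\qquad\text{whenever }s-\rho M(s)\in D .
\end{equation}
Then $r=2$ and $\alpha=1/2$. Moreover there are $s^*\in\mathbb R^2$ and an increasing diffeomorphism $u:\Theta\to\mathbb R$ such that
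$$
\mathrm{span}(1,\eta_1,\eta_2)=\mathrm{span}(1,e^u,e^{-u}),\qquad e^{\langle s^*,\eta\rangle}\nu\propto u' .
$$

\medskip
We do not know whether the bound $4k+3$ is optimal. Our second result treats a quantile which is a function of a fixed sum. Here smoothness can be dropped and the critical sample size can be found exactly.

\vspace{4mm}\noindent\textbf{Theorem 2}. Suppose that $f$ is continuous, that $f(x',\theta)/f(x,\theta)$ is strictly increasing in $\theta$ for $x<x'$, and that $\pi$ has no atoms. Let $T$ be any map from $X$ to a commutative semigroup. Suppose that some function of $\sum_{i=1}^nT(x_i)$ is a posterior $\alpha$-quantile for every $x\in X^n$.
\begin{itemize}
\item[1)] If $2m+1\le n$, two samples of size $m$ with the same value of $\sum_i T(x_i)$ have proportional likelihoods on the support of $\pi$.
\item[2)] If $n\ge5$ and $T$ is real valued and continuous, then $f(x,\theta)=h(x)c(\theta)e^{T(x)\eta(\theta)}$ for all $x\in X$ and all $\theta$ in the support of $\pi$.
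\item[3)] For every $n\le4$ and every $\alpha$, the conclusion of 2) can fail, with $T(x)=x$, $f$ smooth and $\pi$ supported by three intervals.
\end{itemize}

The proofs are given in the next section. Both theorems start from the elementary device of repeating a block of observations, so that a square is integrated against a weight of constant sign. No novelty is claimed for this device itself. The weight comes from differentiating the quantile equation, as does the positive kernel in Letac \textit{et al.} (2018) and Piccioni \textit{et al.} (2020). These authors then solve a convolution equation. No convolution is available here, and we use instead the following transcendence theorem of Ax (1971).

\vspace{4mm}\noindent\textbf{Proposition 2}. Let $y_1,\dots,y_N$, $N\ge1$, be germs of holomorphic functions at a point of $\mathbb C$, linearly independent over $\mathbb Q$ modulo constants. Then the field $\mathbb C(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.

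\section{Proofs}

For $t\in\Theta$ put
$$
\varepsilon_t(\theta)=\alpha-1_{\{\theta\le t\}} ,
$$
which has the sign of $\theta-t$ for $\theta\neq t$. A point $q$ is an $\alpha$-quantile of a finite measure $\mu$ without atoms if and only if $\int\varepsilon_q\,d\mu=0$. In this case, for every $t$,
\begin{equation}\label{basic}
\int_\Theta\varepsilon_t\,d\mu=\int_t^q d\mu ,
\end{equation}
where the integral on the right is oriented.

\vspace{4mm}\noindent\textbf{Proof of Theorem 1}.

Write $\ell=\log f$. The order $r$ is the rank of the kernel
$$
\ell(x,\theta)-\ell(x,\theta_0)-\ell(x_0,\theta)+\ell(x_0,\theta_0),
$$
and hence the dimension of the span of the functions $\ell_{x\theta}(x,\cdot)$, $x\in X$. If $r<\infty$, the components of $T$ and $\eta$ can be taken to be linear combinations of sections of this kernel. Then $T$ is analytic, $\eta$ and $c$ are smooth, and both $1,T_1,\dots,T_r$ and $1,\eta_1,\dots,\eta_r$ are linearly independent. Consequently
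\begin{equation}\label{span}
\langle T'(z),\eta'(\theta)\rangle>0,\quad\text{and the values of $T'$ on any open interval span }\mathbb R^r .
\end{equation}

Let us check that $s(x)=\sum_iT(x_i)$ then belongs to $D$. Moving $x_1$ to the left and to the right changes $s(x)$ into points $s'$ and $s''$. The vectors $s(x)-s'$ and $s''-s(x)$ are integrals of $T'$ over intervals, so by \eqref{span} they are interior to the cone $\{e:\langle e,\eta'\rangle\ge0\}$. For all $s$ near $s(x)$, the function $\langle s,\eta-\eta(\theta_0)\rangle$ therefore lies between the corresponding functions for $s'$ and $s''$. This gives the required integrability.

\medskip\noindent\emph{Sufficiency.} If $r\le k$, take $\psi(x,\xi)=T(x)-\xi$ and $G(\xi)=Q(n\xi)$ on $D/n$, and add $k-r$ trivial equations $\xi_j=0$. In case 2) take \eqref{Nileeq}, whose left side has a positive derivative in $\xi$.

\medskip
From now on assume \eqref{EE}. By the implicit function theorem $\xi$ and $q$ are smooth, and $\xi(x)$ is locally the only root.

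\medskip\noindent\emph{Step 1: the order is at most $2k$.} Put $m=2k+1$. Since $n\ge2m+1$, we can consider a sample $(a,a,y,z)$ with $a\in X^m$, $y\in X^{n-2m-1}$ and $z\in X$. Let $t$ be its quantile and let $\xi_\delta=\xi(a,a,y,z+\delta)$. There is a nonzero $v\in\mathbb R^m$ such that
\begin{equation}\label{v}
\sum_{i=1}^mv_i\,\partial_x\psi(a_i,\xi_\delta)=O(\delta^2),
\end{equation}
because this amounts to $2k$ linear conditions on $v$.

Regard $\xi$ and $q$ as functions of $(\sigma,\tau,\delta)$ through the sample $(a+\sigma v,a+\tau v,y,z+\delta)$. Differentiating the estimating equations and using \eqref{v}, we see that $\partial_\sigma\xi$ and $\partial_\tau\xi$ are $O(\delta^2)$ at $\sigma=\tau=0$. The variables $\sigma$ and $\tau$ enter different terms of the sum in \eqref{EE}. Hence every term of the formula for $\partial_\sigma\partial_\tau\xi$ contains a factor $\partial_\sigma\xi$ or $\partial_\tau\xi$. It follows that
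\begin{equation}\label{flat}
\partial_\sigma q,\ \partial_\tau q,\ \partial_\sigma\partial_\tau q=O(\delta^2)\qquad\text{at }\sigma=\tau=0 .
\end{equation}
Set
$$
L_\sigma(\theta)=\prod_{i=1}^m\frac{f(a_i+\sigma v_i,\theta)}{f(a_i+\sigma v_i,t)},\qquad
R_\delta(\theta)=\frac{f(z+\delta,\theta)}{f(z+\delta,t)},\qquad
\mu(d\theta)=\prod_jf(y_j,\theta)\,\pi(d\theta),
$$
and let $\dot L,\dot R$ be the derivatives at $\sigma=0$ and $\delta=0$. By \eqref{basic},
$$
W(\sigma,\tau,\delta):=\int\varepsilon_tL_\sigma L_\tau R_\delta\,d\mu=\int_t^{q(\sigma,\tau,\delta)}L_\sigma L_\tau R_\delta\,d\mu .
$$
The right side shows that $W$ is smooth. The derivative $\partial_\sigma\partial_\tau W(0,0,\delta)$ is a sum of terms containing one of the factors \eqref{flat}, and of $\int_t^{q(0,0,\delta)}\dot L^2R_\delta\,d\mu$. This last integral is $O(|\delta|^3)$ since $\dot L(t)=0$. Therefore $K(\sigma,\tau)=\partial_\delta W(\sigma,\tau,0)$ satisfies $\partial_\sigma\partial_\tau K(0,0)=0$.

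Since $\ell_{x\theta}>0$, we have $\varepsilon_t(R_\delta-R_0)\ge0$ for $\delta>0$, and $\varepsilon_t\dot R>0$ except at $t$. Fatou's lemma as $\delta\downarrow0$ gives
$$
\int(L_\sigma-L_0)^2\,\varepsilon_t\dot R\,d\mu\le K(\sigma,\sigma)-K(\sigma,0)-K(0,\sigma)+K(0,0)=o(\sigma^2).
$$
Dividing by $\sigma^2$ and applying the lemma again, we get $\dot L\equiv0$. Differentiation of $\dot L/L_0$ in $\theta$ yields $\sum_iv_i\ell_{x\theta}(a_i,\cdot)=0$. So any $2k+1$ of the functions $\ell_{x\theta}(x,\cdot)$ are linearly dependent, that is $r\le2k$.

If \eqref{EE} is known only near one sample with $2k+1$ tied pairs, we obtain this dependence for all $a$ in an open set. It extends to all $a$, because the determinants $\det[\ell_x(a_i,\theta_j)-\ell_x(a_i,\theta_0)]_{i,j=1}^m$ are analytic in $a$. The next step works in any open set of samples.

\medskip\noindent\emph{Step 2: if $r>k$, then \eqref{ruled} holds.} Put
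$$
C(z,\xi)=(T(z),\psi(z,\xi))\in\mathbb R^r\times\mathbb R^k,\qquad V_i(x)=\partial_zC(x_i,\xi(x)).
$$
By \eqref{span} and the lower semicontinuity of the rank, there is a nonempty open set $O$ of samples on which $s(\cdot)$ is a submersion, $\xi(\cdot)$ has constant rank $j\le k$, and every subfamily of the $V_i$, and of their projections on $\mathbb R^k$, has constant rank. After shrinking $O$, there is a set $F$ of $n-j$ indices such that the $x_i$, $i\in F$, are local coordinates on the fibres of $\xi$. By Step 1,
$$
|F|\ge3k+3>r+k .
$$
Hence $F$ contains a minimal set $I$ for which the $V_i$, $i\in I$, are linearly dependent. Let $S(x)$ be their span.

Fix $x\in O$ and $i\in I$, and write $\xi=\xi(x)$. Move $x_i$ along the fibre, keeping the other coordinates of $F$ fixed. The vectors indexed by $I\setminus\{i\}$ do not change and form a basis of $S(x)$, while those indexed by $I$ remain dependent. Thus
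\begin{equation}\label{inS}
\partial_zC(z,\xi)\in S(x)\qquad\text{for all $z$ near }x_i,\quad i\in I .
\end{equation}
By \eqref{span}, $S(x)$ projects onto $\mathbb R^r$. So its dimension exceeds $k$, and $S(x)\cap(\mathbb R^r\times\{0\})$ is not zero. This intersection has constant dimension on $O$, and locally it has a smooth nowhere vanishing section $(M(x),0)$.

By \eqref{inS}, the map
$$
(z_i)_{i\in I}\longmapsto\sum_{i\in I}\{C(z_i,\xi)-C(x_i,\xi)\}
$$
takes its values in $S(x)$ near $(x_i)_{i\in I}$, and it is a submersion into $S(x)$ at that point. Hence it takes the value $(-\rho M(x),0)$ for all small $\rho$. The modified sample has the same root $\xi$ and therefore the same quantile $t=q(x)$. So $Q(s(x)-\rho M(x))=t$ for small $\rho$. The function $s\mapsto\int\varepsilon_te^{\langle s,\eta\rangle}d\nu$ is analytic on the convex set $D$, so the equality persists as long as the point stays in $D$. Composing $M$ with a local section of $s(\cdot)$ gives \eqref{ruled}.

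\medskip\noindent\emph{Step 3: conclusion.} If $r>k$, Proposition 1 applies by \eqref{span} and Step 2. It gives $r=2$, hence $k=1$, and $\alpha=1/2$. Replace $T$ by $T-s^*/n$ and $c$ by $ce^{\langle s^*,\eta\rangle/n}$, and express $\eta$ in terms of $1,e^u,e^{-u}$. This is \eqref{Nile}. The functions $A$ and $B$ are positive because the posterior of every constant sample is proper. $\square$

\vspace{4mm}\noindent\textbf{Proof of Corollary 1}.

The order is the dimension of the span of the translates of $(\log f_0)''$. It equals one exactly when $(\log f_0)''=-Ce^{\gamma x}$, and this is case 1), the normal law corresponding to $\gamma=0$.

Suppose that the order is two and that \eqref{Nile} holds. Then $\mathrm{span}(1,e^u,e^{-u})$ is invariant under translations. For each $\delta$, the functions $e^{\pm u(\theta+\delta)}$ are thus Laurent polynomials in $e^{u(\theta)}$ with exponents in $\{-1,0,1\}$. Their product is $1$, so they are monomials. As $u$ is increasing, $u(\theta+\delta)-u(\theta)$ does not depend on $\theta$, and $u$ is affine with some slope $\gamma>0$. Hence $(\log f_0)''$ is a combination of $e^{\pm\gamma x}$, which gives the form of $f_0$. By \eqref{Nile} the logarithm of the posterior density is a combination of $1$ and $e^{\pm\gamma\theta}$, which gives the form of $\pi$. Propriety of all the posteriors forces $a_0,b_0\ge0$.

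Conversely, case 2) has the form \eqref{Nile}, with $u=\gamma\theta$, $A(x)=be^{-\gamma x}+a_0/n$ and $B(x)=ae^{\gamma x}+b_0/n$. $\square$

\vspace{4mm}\noindent\textbf{Proof of Proposition 1}.

Call $e\in\mathbb R^r$ \emph{increasing} if $\langle e,\eta'\rangle>0$ on $\Theta$. The statement is invariant under increasing diffeomorphisms of the parameter, so we may assume that $\langle e_0,\eta(\theta)\rangle=\theta$ for some $e_0$.

Let $\omega$ range over a small piece of a hyperplane transversal to $M$. Then
$$
\Phi(\omega,\rho)=\omega-\rho M(\omega)
$$
is, for small $\rho$, a diffeomorphism onto an open set $U\subset D$, and $Q(\Phi(\omega,\rho))=Q(\omega)$. By ``the lines'' we mean the lines $\omega+\mathbb RM(\omega)$. Since $Q$ is strictly increasing in the direction $e_0$, the value $Q(\omega)$ is not constant. For a given line write
$$
t=Q(\omega),\qquad M=M(\omega),\qquad \Delta=\eta-\eta(t),\qquad g=\langle M,\Delta\rangle,\qquad w=e^{\langle\omega,\Delta\rangle}\nu .
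$$

\medskip\noindent\emph{Step 1: rational Laplace transforms.} The Jacobian matrix of $\Phi$ is polynomial in $\rho$. By the chain rule, every partial derivative of $Q$, evaluated at $\Phi(\omega,\rho)$, is a rational function of $\rho$. By \eqref{basic}, with $t$ fixed,
\begin{equation}\label{Lambda}
\int_\Theta\varepsilon_te^{\langle s,\Delta\rangle}\nu\,d\theta=\int_t^{Q(s)}e^{\langle s,\Delta\rangle}\nu\,d\theta,\qquad s\in D .
\end{equation}
Since $\Delta(t)=0$, at the points where $Q(s)=t$ every derivative of the right side is a polynomial in $s$ and in the derivatives of $Q$. So for every polynomial $P$ on $\mathbb R^r$ the function
$$
\rho\longmapsto\int\varepsilon_tP(\Delta)\,e^{-\rho g}\,w\,d\theta
$$
is rational near $0$. For $P=1$ it vanishes. This function is the Laplace transform of the image $\mu_P$ of $\varepsilon_tP(\Delta)w\,d\theta$ under $g$, and it is bounded on the imaginary axis. Decomposing it into partial fractions, we find that $\mu_P$ is the sum of a multiple of the Dirac mass at $0$ and of a measure with bounded density. On each half-line this density is an exponential polynomial, that is a finite linear combination of functions $y^je^{\lambda y}$, $\lambda\in\mathbb C$.

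\medskip\noindent\emph{Step 2: $g$ folds $\Theta$ at $t$.} Take $P(\Delta)=\theta-t$, so that $\varepsilon_tP(\Delta)w>0$ except at $t$. Let $K$ bound the density of $\mu_P$. At every $\theta\ne t$ where $g'(\theta)\ne0$, a local change of variables gives
$$
\varepsilon_t(\theta)(\theta-t)w(\theta)\le K|g'(\theta)| .
$$
Hence the set $\{g'\ne0\}$ is both open and closed in each of the two intervals $\{\theta<t\}$ and $\{\theta>t\}$. On each of them, either $g'$ has no zero or $g\equiv0$.

Now $\mu_1=0$ means that the restrictions of $w\,d\theta$ to the two intervals have proportional images under $g$. Also $g$ is not identically zero, since $M\neq 0$. So $g$ maps the two intervals diffeomorphically onto one and the same interval with endpoint $0$. Changing the sign of $M$ if necessary, we have $g\ge0$. The common image is $(0,\infty)$, because a nonzero exponential polynomial cannot vanish on an interval. In particular $t$ is the only critical point of $g$.

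For $y>0$ let $\theta_-(y)<t<\theta_+(y)$ be the two solutions of $g=y$. Since $\mu_1=0$, we may define
\begin{equation}\label{phi}
\varphi(y)=\alpha\,\frac{w(\theta_+(y))}{g'(\theta_+(y))}=(1-\alpha)\,\frac{w(\theta_-(y))}{|g'(\theta_-(y))|} .
\end{equation}
Let $e$ be increasing, and put $p=\langle e,\Delta\rangle$ and $p_\pm=p\circ\theta_\pm$. By Step 1 the functions
$$
E_j=\varphi\,(p_+^j-p_-^j),\qquad j=1,2,3,
$$
are exponential polynomials on $(0,\infty)$, and $E_1>0$. Moreover
\begin{equation}\label{sym}
p_++p_-=\frac{E_2}{E_1},\qquad (p_+-p_-)^2=4\frac{E_3}{E_1}-3\Big(\frac{E_2}{E_1}\Big)^2>0 .
\end{equation}
Thus $p_\pm$ and $\varphi$ are analytic in $y$. For $e=e_0$ this says that $\theta_\pm$ are analytic, so $g$ is analytic off $t$. As the increasing vectors span $\mathbb R^r$, the curve $\eta$ is analytic off $t$, and so is $\nu$ by \eqref{phi}. Using two lines with different values of $t$, we see that $\eta$ and $\nu$ are analytic on all of $\Theta$. In particular the germs of $1,\eta_1,\dots,\eta_r$ at any point are linearly independent over $\mathbb C$.

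\medskip\noindent\emph{Step 3: the curve $\eta$ is algebraic.} Take two lines with values $t\ne\hat t$ and functions $g,\hat g$. These functions have different critical points, so $1,g,\hat g$ are linearly independent, and the two lines are not parallel. We work with germs at a point to the right of $t$ and $\hat t$.

By \eqref{sym} there are complex numbers $\lambda_1,\dots,\lambda_N$, $N\ge1$, linearly independent over $\mathbb Q$, such that the components of $\eta$ are algebraic over $\mathbb C(g,e^{\lambda_1g},\dots,e^{\lambda_Ng})$. Choose $\hat\lambda_1,\dots,\hat\lambda_{\hat N}$ in the same way for $\hat g$. Let $d$ be the transcendence degree of the field $\mathbb C(\eta)$, which contains $\theta$, $g$ and $\hat g$. Adjoining the $e^{\lambda_ig}$ raises this degree by at most $N+1-d$. Adjoining the $e^{\hat\lambda_j\hat g}$ raises it by at most $\hat N+1-d$. The $N+\hat N$ functions $\lambda_ig$ and $\hat\lambda_j\hat g$ are linearly independent over $\mathbb Q$ modulo constants, so Proposition 2 gives
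$$
N+\hat N+1\le d+(N+1-d)+(\hat N+1-d).
$$
Hence $d=1$. Each $\eta_j$ is therefore an algebraic function of $\theta$, on all of $\Theta$ by analytic continuation.

\medskip\noindent\emph{Step 4: the lines are concurrent.} The germs $e^{\langle\zeta,\eta\rangle}$, $\zeta\in\mathbb C^r$, are linearly independent over the algebraic functions of $\theta$. Indeed, finitely many $\zeta$ generate a free abelian group, with basis $\zeta_1,\dots,\zeta_N$ say. The functions $\langle\zeta_i,\eta\rangle$ are algebraic, and linearly independent over $\mathbb Q$ modulo constants. By Proposition 2 their exponentials are algebraically independent over $\mathbb C(\theta)$, and our germs are distinct Laurent monomials in them.

For any line take $e=e_0$ and write $E_1(y)=\sum_jP_j(y)e^{\lambda_jy}$, with distinct $\lambda_j$ and nonzero polynomials $P_j$. By \eqref{phi}, for $\theta>t$,
$$
\alpha\,e^{\langle\omega,\Delta(\theta)\rangle}\nu(\theta)=\frac{g'(\theta)\,E_1(g(\theta))}{\theta-\theta_-(g(\theta))} .
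$$
By Step 3 the functions $g$, $g'$ and $\theta_-\circ g$ are algebraic. Hence
$$
\nu(\theta)=\sum_jR_j(\theta)\,e^{-\langle\omega-\lambda_jM,\ \eta(\theta)\rangle},\qquad\theta>t,
$$
with nonzero algebraic functions $R_j$. Compare these expansions for any two lines. By the independence just proved, the nonempty finite set $\{\omega-\lambda_jM\}_j\subset\mathbb C^r$ does not depend on the line. It is contained in the complexification of every line, and two of the lines are not parallel. So it consists of one point $s^*$, which is real because its conjugate also lies on these two lines.

\medskip\noindent\emph{Step 5: the curve is a hyperbola.} Replacing $\nu$ by $e^{\langle s^*,\eta\rangle}\nu$, we may assume that $s^*=0$. Then $Q$ is locally homogeneous of degree $0$ on $U\setminus\{0\}$. Fix a line and a point $-\rho_0M\in U\setminus\{0\}$ on it. Let $e$ be increasing and $p=\langle e,\Delta\rangle$. For $\rho$ near $\rho_0$ and small $\delta$,
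$$
Q(-\rho M+\delta e)=t+\chi(\delta/\rho),
$$
where $\chi$ is smooth and $\chi(0)=0$. Since $g(t)=g'(t)=p(t)=0$, formula \eqref{Lambda} becomes
\begin{align*}
\int\varepsilon_te^{-\rho g+\delta p}\,\nu\,d\theta
&=\int_t^{t+\chi(\delta/\rho)}(1-\rho g+\delta p)\,\nu\,d\theta+O(\delta^4)\\
&=H(\delta/\rho)+c_0\frac{\delta^3}{\rho^2}+O(\delta^4),
\end{align*}
where the smooth function $H$ and the constant $c_0$ do not depend on $\rho$. Comparing powers of $\delta$, the integrals $\int\varepsilon_tp^je^{-\rho g}\nu\,d\theta$, for $j=1,2,3$, have the respective forms
$$
\frac{c_1}{\rho},\qquad\frac{c_2}{\rho^2},\qquad\frac{c_3}{\rho^2}+\frac{2c_4}{\rho^3} .
$$
The first integral is positive and decreasing in $\rho$, so $c_1>0$ and $\rho_0>0$.

Since $\omega$ is now a multiple of $M$, the ratio $w/\nu$ is a function of $g$. So the second equality in \eqref{phi} also holds with $\nu$ in place of $w$, and we redefine $\varphi$ accordingly. Inverting the three Laplace transforms, we get for all $y>0$
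$$
\varphi\,(p_+-p_-)=c_1,\qquad\varphi\,(p_+^2-p_-^2)=c_2y,\qquad\varphi\,(p_+^3-p_-^3)=c_3y+c_4y^2 .
$$
Put $\tilde p=p-c_2g/(2c_1)$. By \eqref{sym} there are constants $a,b$ such that, for $\theta\ne t$,
\begin{equation}\label{conic}
\tilde p=\frac{c_1\,\mathrm{sign}(\theta-t)}{2\varphi(g)},\qquad\tilde p^{\,2}=ag+bg^2 .
\end{equation}
The function $\varphi$ does not depend on $e$. So the first equality shows that all the functions $p$ lie in one space of dimension two. As the increasing vectors span $\mathbb R^r$, we get $r=2$, and the components of $\Delta$ span the same space as $g$ and $\tilde p$.

Since $g$ takes all positive values, $a,b\ge0$. Since $\tilde p'(t)=p'(t)>0$ and $g'(t)=0$, we have $a>0$. In particular $\tilde p$ is an increasing bijection from $\Theta$ onto $\mathbb R$. If $b=0$, then $g=\tilde p^{\,2}/a$, and the only monotone combinations of $g$ and $\tilde p$ are the multiples of $\tilde p$. This is impossible because the increasing vectors span $\mathbb R^2$. So $b>0$, and there is a smooth increasing bijection $u:\Theta\to\mathbb R$ such that
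$$
\tilde p=\frac{a}{2\sqrt b}\sinh u,\qquad g=\frac a{2b}(\cosh u-1).
$$
Thus $\mathrm{span}(1,\eta_1,\eta_2)=\mathrm{span}(1,e^u,e^{-u})$. Finally, \eqref{conic} gives
$$
\varphi(g)\,|g'|=\frac{c_1}{2\sqrt b}\,u' .
$$
By \eqref{phi} the left side is $\alpha\nu$ for $\theta>t$ and $(1-\alpha)\nu$ for $\theta<t$. Continuity at $t$ yields $\alpha=1/2$ and $\nu\propto u'$. In particular $u'>0$, so that $u$ is a diffeomorphism. $\square$

\vspace{4mm}\noindent\textbf{Proof of Theorem 2}.

1) Let $a,b\in X^m$ have the same sum, fix $y\in X^{n-2m-1}$, and put
$$
R(\theta)=\prod_i\frac{f(b_i,\theta)}{f(a_i,\theta)},\qquad
\nu(d\theta)=\prod_if(a_i,\theta)^2\prod_jf(y_j,\theta)\,\pi(d\theta).
$$
For every $z\in X$ the samples $(a,a,y,z)$, $(a,b,y,z)$ and $(b,b,y,z)$ have a common quantile, which we denote by $q(z)$. Hence $\int\varepsilon_{q(z)}f(z,\cdot)\,d\mu=0$ for $\mu=\nu$, and also for $\mu=(R-\kappa)^2\nu$ with any constant $\kappa$.

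Let $z<z'$, $t=q(z)$, $t'=q(z')$ and
$$
w(\theta)=\frac{f(z',\theta)f(z,t)}{f(z,\theta)f(z',t)} .
$$
This function is strictly increasing and $w(t)=1$. For each of the above measures $\mu$,
\begin{equation}\label{diff}
\int\varepsilon_t\,(w-1)f(z,\cdot)\,d\mu=\int_t^{t'}wf(z,\cdot)\,d\mu .
\end{equation}
The integrand on the left is positive except at $t$. Taking $\mu=\nu$, we see that $q$ is strictly increasing. The ratio $f(z,\theta)/f(z,\theta_0)$ is monotone in $z$, so dominated convergence shows that $q(z-)$ and $q(z+)$ are both $\alpha$-quantiles of $f(z,\cdot)\nu$. The intervals over which $q$ jumps are therefore $\nu$-null.

Suppose that $R$ is not constant on the support of $\pi$, and let $z_0$ be a continuity point of $q$. There is a compact interval $K$ with $\nu(K)>0$ on which $R\ne R(q(z_0))$. If $z^*>z_0$ is close to $z_0$, the interval $J=[q(z_0),q(z^*)]$ is disjoint from $K$, and $|R(\theta)-R(t)|$ is bounded away from zero on $K\times J$.

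Take a partition $z_0<z_1<\dots<z_N=z^*$ and put $t_j=q(z_j)$. Write \eqref{diff} for each pair $z_j,z_{j+1}$, with $\kappa=R(t_j)$, and sum over $j$. The sum of the right sides is at most a constant times
$$
\sum_j\int_{t_j}^{t_{j+1}}(R(\theta)-R(t_j))^2\,\nu(d\theta).
$$
If $\theta$ is outside the closed jump intervals of $q$, the left endpoint of the cell containing $\theta$ tends to $\theta$ as the mesh tends to $0$. So this sum tends to $0$ by dominated convergence.

To bound the left sides, let $\lambda_j=\log\{f(z_{j+1},\cdot)/f(z_j,\cdot)\}$ and let $t^*$ be the endpoint of $J$ nearest to $K$. By compactness, their sum is at least a positive constant, independent of the partition, times
$$
\int_K\sum_j|\lambda_j(\theta)-\lambda_j(t_j)|\,\nu(d\theta)
\ \ge\ \int_K\Big|\log\frac{f(z^*,\theta)f(z_0,t^*)}{f(z_0,\theta)f(z^*,t^*)}\Big|\,\nu(d\theta)\ >\ 0 .
$$
Here we used that each $\lambda_j$ is increasing, so that $t_j$ can be replaced by $t^*$, and the sum then telescopes. This is a contradiction. Hence $R$ is constant on the support of $\pi$.

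\medskip
2) Since $q(z)$ is strictly increasing and depends on $z$ only through $T(z)$, the map $T$ is injective. So it is a homeomorphism onto an interval. Let $\theta,\theta_0$ be in the support of $\pi$ and write $\log\{f(x,\theta)/f(x,\theta_0)\}=H(T(x))$. By 1) with $m=2$, the sum $H(v)+H(v')$ depends only on $v+v'$. Thus $H$ is a continuous solution of Jensen's equation, and it is affine.

\medskip
3) Let $\Theta=(-2,2)$. Let $\chi$ be a smooth function equal to $1$ for $|\theta|\le1/4$ and to $0$ for $|\theta|\ge1/2$, and put
$$
F(x,\theta)=\chi(\theta)e^{\theta x}+(1-\chi(\theta))(\cosh x+\theta\sinh x).
$$
Then $F(0,\theta)=1$ and $\partial_xF(0,\theta)=\theta$. So $F>0$ and $\partial_x\partial_\theta\log F>0$ for $x\in X=(-\delta,\delta)$, if $\delta$ is small. Let $Z(\theta)=\int_XF(x,\theta)\,dx$, $f=F/Z$ and $\pi(d\theta)=Z(\theta)^n\nu(\theta)\,d\theta$, where
$$
\nu=\frac1{1-\alpha}1_{[-\sqrt7/2,\,-1/2]}+1_{[-1/4,\,1/4]}+\frac1\alpha1_{[1/2,\,\sqrt7/2]} .
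$$
Both $\theta$ and $\theta^3$ have integral $3/4$ over $[1/2,\sqrt7/2]$. Hence every polynomial $P$ of degree at most $4$ satisfies
$$
\int_{1/2}^{\sqrt7/2}\{P(\theta)-P(-\theta)\}\,d\theta=\frac34\{P(1)-P(-1)\}.
$$
For $n\le4$ this applies to $P(\theta)=\prod_i(\cosh x_i+\theta\sinh x_i)$, for which $P(\pm1)=e^{\pm S}$ with $S=\sum_ix_i$. So for $|t|\le1/4$ the quantile equation reads
$$
\frac32\sinh S+\int_{-1/4}^{1/4}\varepsilon_t(\theta)e^{\theta S}\,d\theta=0 .
$$
When $\delta$ is small, the left side is positive at $t=-1/4$ and negative at $t=1/4$. The posterior quantile is therefore a function of $S$. However, $0$ and $1/2$ belong to the support of $\pi$, and $\log\{F(x,1/2)/F(x,0)\}=\log(\cosh x+\frac12\sinh x)$ is not affine in $x$. $\square$

\section{References}

\noindent\textsc{Ax, J.} (1971), On Schanuel's conjectures, \textit{Ann. of Math.} \textbf{93}, pp. 252--268.

\vspace{3mm}\noindent\textsc{Barnes, L.P., Dytso, A., Liu, J., Poor, H.V.} (2023), $L^1$ estimation: on the optimality of linear estimators, arXiv:2309.09129.

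\vspace{3mm}\noindent\textsc{Darmois, G.} (1935), Sur les lois de probabilit\'e \`a estimation exhaustive, \textit{C. R. Acad. Sci. Paris} \textbf{200}, pp. 1265--1266.

\vspace{3mm}\noindent\textsc{Dynkin, E.B.} (1951), Necessary and sufficient statistics for a family of probability distributions, \textit{Uspekhi Mat. Nauk} \textbf{6}, no. 1, pp. 68--90.

\vspace{3mm}\noindent\textsc{Ferguson, T.S.} (1962), Location and scale parameters in exponential families of distributions, \textit{Ann. Math. Statist.} \textbf{33}, pp. 986--1001.

\vspace{3mm}\noindent\textsc{Fisher, R.A.} (1956), \textit{Statistical Methods and Scientific Inference}, Oliver and Boyd, Edinburgh.

\vspace{3mm}\noindent\textsc{Frongillo, R., Kash, I.A.} (2021), Elicitation complexity of statistical properties, \textit{Biometrika} \textbf{108}, pp. 857--879.

\vspace{3mm}\noindent\textsc{Kagan, A.M., Zinger, A.A.} (1971), Sample mean as an estimator of location parameter. Case of nonquadratic loss functions, \textit{Sankhy\=a Ser. A} \textbf{33}, pp. 351--358.

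\vspace{3mm}\noindent\textsc{Koopman, B.O.} (1936), On distributions admitting a sufficient statistic, \textit{Trans. Amer. Math. Soc.} \textbf{39}, pp. 399--409.

\vspace{3mm}\noindent\textsc{Letac, G., Mattner, L., Piccioni, M.} (2018), The median of an exponential family and the normal law, \textit{Statist. Probab. Lett.} \textbf{133}, pp. 38--41.

\vspace{3mm}\noindent\textsc{Piccioni, M., Ko\l odziejek, B., Letac, G.} (2020), Location and scale behaviour of the quantiles of a natural exponential family, \textit{ESAIM Probab. Stat.} \textbf{24}, pp. 244--251.

\vspace{3mm}\noindent\textsc{Pitman, E.J.G.} (1936), Sufficient statistics and intrinsic accuracy, \textit{Proc. Cambridge Philos. Soc.} \textbf{32}, pp. 567--579.

\vspace{3mm}\noindent\textsc{Rukhin, A.L.} (1978), Universal Bayes estimators, \textit{Ann. Statist.} \textbf{6}, pp. 1345--1351.

\vspace{3mm}\noindent\textsc{Zinger, A.A., Kagan, A.M., Klebanov, L.B.} (1969), The sample mean as an estimator of the shift parameter in the presence of certain losses which differ from the quadratic, \textit{Dokl. Akad. Nauk SSSR} \textbf{189}, pp. 29--30.

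\end{document}
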